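\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sD}{\mathsf D}
\newcommand{\wn}[2]{\|#1\|_{[#2]}}
\newcommand{\wip}[3]{\langle #1,#2\rangle_{[#3]}}

\begin{document}
\title{Dimension-free stability of the entropy photon-number inequality for inputs of distinct nonzero entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If two independent $n$-mode bosonic states meet at a beamsplitter, the output has at least as much entropy as it would have for thermal inputs with the same entropies. This entropy photon-number inequality implies the quantum entropy power inequalities of K\"onig and Smith, and it was recently proved for states of finite energy. We strengthen it by a remainder term. If the two input entropies are finite, nonzero and distinct, then the output entropy exceeds the thermal value by at least a constant times the squared Hellinger distance from the inputs to a pair of displaced thermal states with a common squeezing. The constant is not explicit, but it depends only on the transmissivity and on the two entropies per mode, and not on $n$. No moment assumption is needed, and the exponent two is optimal. In particular, we find all cases of equality in this range of entropies. We also obtain the entropy photon-number inequality itself for all states, including those of infinite energy.
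\end{abstract}
\tableofcontents

\section{Introduction}
\subsection{The entropy photon-number inequality: formulation}
Shannon's entropy power inequality \cite{Shannon,Stam,Blachman} bounds the entropy of a sum of independent random vectors by the entropies of the summands. For light, the role of the sum is played by a beamsplitter. Given independent $n$-mode states $\rho_1,\rho_2$ with annihilation operators $a_{1,i},a_{2,i}$, and a transmissivity $0<\lambda<1$, let $\rho_1\boxplus_\lambda\rho_2$ be the state of the modes
\[
\sqrt\lambda\,a_{1,i}+\sqrt{1-\lambda}\,a_{2,i},\qquad i=1,\dots,n .
\]
K\"onig and Smith \cite{KS} studied the following inequalities for the von Neumann entropy:
\begin{align}
S(\rho_1\boxplus_\lambda\rho_2)&\ge\lambda S(\rho_1)+(1-\lambda)S(\rho_2),\tag{qEPI$'$}\label{eq:lin}\\
e^{S(\rho_1\boxplus_\lambda\rho_2)/n}&\ge\lambda e^{S(\rho_1)/n}+(1-\lambda)e^{S(\rho_2)/n}.\tag{qEPI}\label{eq:exp}
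\end{align}
They proved the first for all $\lambda$ and the second for $\lambda=1/2$. De Palma, Mari and Giovannetti \cite{DMG} obtained \eqref{eq:exp} for all $\lambda$, and De Palma and Trevisan \cite{DT} gave a rigorous treatment for all states of finite energy.

Neither bound is attained by thermal inputs of different entropies. The $n$-mode thermal state $\tau_N$ with $N$ photons per mode has entropy $ng(N)$, where $g(N)=(N+1)\log(N+1)-N\log N$. Write $N(\rho)=g^{-1}(S(\rho)/n)$. Guha, Erkmen and Shapiro \cite{GES} conjectured the sharp bound
\begin{align}
S(\rho_1\boxplus_\lambda\rho_2)\ge ng\big(\lambda N(\rho_1)+(1-\lambda)N(\rho_2)\big).\tag{EPnI}\label{eq:epni}
\end{align}
It implies \eqref{eq:lin} and \eqref{eq:exp}, because $g$ and $e^g$ are concave. The case of one mode and one thermal input was settled in \cite{DTG}. In September 2026, OpenAI \cite{OAI} proved \eqref{eq:epni} for every $n$ and all inputs of finite energy.

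\subsection{The inequality with a remainder: formulation}
Thermal inputs attain \eqref{eq:epni}, so a stronger bound has to depend on more than the input entropies. Equality persists if both thermal inputs undergo the same Gaussian unitary and are then displaced separately. We therefore set
\[
\cG(N_1,N_2)=\big\{(D_1U\tau_{N_1}U^\dagger D_1^\dagger,\;D_2U\tau_{N_2}U^\dagger D_2^\dagger)\big\},
\]
where $U$ ranges over Gaussian unitaries and $D_1,D_2$ over displacement operators. With the Hellinger distance $H(\rho,\omega)=\|\sqrt\rho-\sqrt\omega\|_2$, let
\[
\dist(\rho_1,\rho_2)^2=\inf_{(\gamma_1,\gamma_2)\in\cG(N_1,N_2)}\big[H(\rho_1,\gamma_1)^2+H(\rho_2,\gamma_2)^2\big].
\]
Our main result is Theorem~\ref{thm:main}. If $N_1=N(\rho_1)$ and $N_2=N(\rho_2)$ are finite, nonzero and distinct, then
\begin{align}
S(\rho_1\boxplus_\lambda\rho_2)\ge ng\big(\lambda N_1+(1-\lambda)N_2\big)+c(\lambda,N_1,N_2)\,\dist(\rho_1,\rho_2)^2 .\tag{EPnI$^+$}\label{eq:main}
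\end{align}
The constant is positive and does not depend on $n$. The inputs may have infinite energy, and the modes within each input may be entangled. Since $\|\rho-\omega\|_1\le2H(\rho,\omega)$, the bound also holds for the trace distance. The exponent $2$ cannot be lowered.

Three consequences follow. For finite, nonzero and distinct entropies, $\cG(N_1,N_2)$ is exactly the set of equality cases of \eqref{eq:epni}. In the same range, displaced thermal states are the only minimizers of the output entropy of a thermal attenuator at fixed input entropy, again with a quadratic remainder. Finally, \eqref{eq:epni} holds for all states without exception.

Distinct entropies are the case in which \eqref{eq:epni} says more than \eqref{eq:lin}. The restriction is also needed for \eqref{eq:main}: if $n\ge2$, two copies of a Gaussian state with unequal symplectic eigenvalues give equality in \eqref{eq:epni} but have positive distance from $\cG$. We prove no remainder for equal entropies or for a pure input. Our proof is by contradiction and gives no numerical value for $c$.

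We know of no earlier stability estimate for \eqref{eq:epni}. For Shannon's inequality, see \cite{EM,EGK} and the references there. Among related quantum results, Cuesta \cite{Cuesta} showed that nearly independent beamsplitter outputs come from nearly Gaussian inputs, with bounds depending on $n$ and on fourth moments. Bri\"et, Castro-Silva, Walter and Witteveen \cite{BCWW} obtained dimension-free guarantees for tests of Gaussianity of pure states.

\subsection{The entropy photon-number inequality: proof sketch}
Our argument is built on that of \cite{OAI}, which has the following components.
\begin{enumerate}[(i)]
\item{\bf A minimizing pair:} The inequality is linearized in the input entropies. A weak thermal port and further regularizing terms are added, and one studies a pair of inputs minimizing the resulting deficit.
\item{\bf Second variation:} At a minimizer, the channel from either input to the output contracts the Hessian of the entropy at least as much as it does for thermal states.
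\item{\bf Interpolation:} An interpolation theorem for weighted quadratic forms turns this contraction into an inequality between the Fisher informations of the inputs and the output.
\item{\bf First variation:} Stationarity under thermal relaxation gives the opposite inequality with a margin, which forces the inputs to be thermal.
\end{enumerate}
We take this scheme from \cite{OAI}, together with the weights $W$ and $E$ and the completion of the square \eqref{eq:square}. One analytic fact, Lemma~\ref{lem:stieltjes}, is quoted from there. The other steps are proved below in the form we need. Gao and Adesso \cite{GA} have used a version of the interpolation estimate with a strict remainder to prove Gaussian optimality in other problems.

\subsection{The inequality with a remainder: proof elements}
Because $n$ is unbounded, no compactness is available for a sequence of near-minimizers. We use the following ingredients in its place.
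\begin{enumerate}[(i)]
\item{\bf A penalized problem:} We replace a pair that violates \eqref{eq:main} by a minimizer of a penalized deficit, in the spirit of the selection principle of Cicalese and Leonardi \cite{CL}. The penalty is a regularized Bures distance, whose variations are controlled by the weak norm that appears in~(ii).
\item{\bf A remainder in the Fisher information inequality:} If $N_1\ne N_2$, near-equality forces the score of the output to concentrate on a single frequency of the modular flow.
\item{\bf A gap for transmitted operators:} At this frequency, the score is then transmitted from the hotter input as efficiently as a creation operator. Neither a nonlinear operator nor an operator concentrated on rare events can achieve this. Hence the minimizer deviates from the thermal pair only along $\cG$, which the penalty rules out.
\item{\bf Local to global:} As in the stability theory of Sobolev inequalities \cite{BE,DEFFL}, pairs far from $\cG$ are treated separately. For these we use the absence of nonthermal local minimizers. A weak heterodyne measurement then removes the energy assumption.
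\end{enumerate}

\section{Basic definitions}
\subsection{States and the thermal Fock space}
Let $\hat n=\sum_ia_i^\dagger a_i$. A state has \emph{finite energy} if $\tr\rho\hat n<\infty$. Its mean is then the vector $m$ with entries $m_i=\tr\rho a_i$. The set $\{\tr\rho\hat n\le nN\}$ is compact in trace norm, and on it the entropy is continuous and at most $ng(N)$ \cite{Winter}. We write $\|\cdot\|_p$ for Schatten norms. The function $H^2$ is jointly convex and does not increase under channels. We also use the inequality \cite{Ando}
\begin{align}
\|\rho^s-\omega^s\|_{1/s}\le\|\rho-\omega\|_1^s\qquad(0<s<1).\label{eq:ando}
\end{align}

Fix $N>0$ and put $b=\log(1+1/N)$, $\nu=(N(N+1))^{1/4}$ and $\Omega=\sqrt{\tau_N}$. On Hilbert--Schmidt operators $\psi$ define
\[
A_i\psi=\sqrt{N+1}\,a_i\psi-\sqrt N\,\psi a_i,\qquad \tilde A_i\psi=(A_i\psi^\dagger)^\dagger .
\]
These are the annihilation operators of a $2n$-mode Fock representation with vacuum $\Omega$ \cite{AW}. Left multiplication by $a_i$ equals $\sqrt{N+1}A_i+\sqrt N\tilde A_i^\dagger$. For $\rho$ of finite energy we set
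\[
R(\rho)^2=\sum_i\|A_i\sqrt\rho\|_2^2=\sum_i\|\tilde A_i\sqrt\rho\|_2^2<\infty .
\]

\subsection{Weighted norms}
Let $\Lambda(p,p')=\int_0^1p^sp'^{\,1-s}ds$ be the logarithmic mean. For a state $\rho$ with nonzero eigenvalues $p_k$, we write operators as matrices in an eigenbasis of the support of $\rho$. A \emph{finite matrix} is an operator on the support with finitely many nonzero entries. The entry $(k,l)$ has \emph{frequency} $x=\log(p_l/p_k)$, and functions of $x$ act on matrices entrywise. For a positive weight $w=w(x,b)$ let
\[
\wn Zw^2=\sum_{k,l}\Lambda(p_k,p_l)\,w(x,b)\,|Z_{kl}|^2 ,
\]
with inner product $\wip\cdot\cdot w$. Squared norms of tuples are summed over the components. We need the functions
\[
f(x)=\frac{x}{1-e^{-x}},\qquad\sigma(x)=\frac x2\coth\frac x2,\qquad q(x)=\frac{x/2}{\sinh(x/2)} .
\]
They satisfy $f(x)=\sigma(x)+x/2$, $\sigma(x)^2-q(x)^2=x^2/4$ and $q\le1\le\sigma$. Multiplied by $\Lambda(p_k,p_l)$, the weights $f(x),f(-x),\sigma(x),q(x)$ become $p_l$, $p_k$, $(p_k+p_l)/2$ and $\sqrt{p_kp_l}$. As weights, $\sigma$ and $q$ mean $\sigma(x)$ and $q(x)$. Next define
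\[
W=\frac{f(x)f(b)}{f(x+b)}=\frac{b\sigma(x)+x\sigma(b)}{x+b},\qquad
E=\frac{q(b)^2-q(x)^2}{\sigma(x)-\sigma(b)},\qquad
y=\frac{x-b}{2(\sigma(x)+\sigma(b)+E)},
\]
extended by continuity. Then $\Lambda(p_k,p_l)W=b\,\Lambda((N+1)p_l,Np_k)$ and $W(b,b)=\sigma(b)$.

\begin{lemma}[{\cite[Section 3.2]{OAI}}]\label{lem:stieltjes}
Define $\beta$ on $(0,1]$ by $\beta(q(x)^2)=\sigma(x)$. There are $\beta_0\ge0$ and a positive measure $\mathfrak m$ on $[0,\infty)$ with $\int(1+r)^{-1}d\mathfrak m(r)<\infty$ such that
\[
-\beta'(s)=\beta_0+\int\frac{d\mathfrak m(r)}{s+r}>0\qquad(0<s\le1).
\]
\end{lemma}
Since $1/E$ is a difference quotient of $-\beta$, this gives
\begin{align}
\frac1E=\beta_0+\int\frac{d\mathfrak m(r)}{\Lambda\big(q(x)^2+r,\;q(b)^2+r\big)} .\label{eq:E}
\end{align}
In particular $E$ is positive and continuous. As $x\to\pm\infty$ we have $E\sigma(x)\to q(b)^2$ and $W\to f(\pm b)$. Hence, uniformly for $b$ in compact subsets of $(0,\infty)$,
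\begin{align}
W\asymp1,\qquad E\asymp\frac1{\sigma(x)}\asymp\frac1{1+|x|},\qquad|y|\asymp\min\{1,|x-b|\},\qquad|y|\le1 .\label{eq:sizes}
\end{align}
Here $\asymp$ denotes equality up to constant factors.

\subsection{The deficit: definition}
Let $\cP=\{(\lambda,N_1,N_2):0<\lambda<1,\ 0<N_1,N_2<\infty,\ N_1\ne N_2\}$. Fix a compact set $\cK\subset\cP$ and a triple in $\cK$. \emph{From now on, constants and error terms $O(\cdot)$ are uniform over $\cK$ and over $n$.} Exchanging the inputs if necessary, we assume $N_1>N_2$. Put
\[
\lambda_1=\lambda,\qquad\lambda_2=1-\lambda,\qquad N_0=\lambda_1N_1+\lambda_2N_2,\qquad\alpha_j=\lambda_jb_0/b_j .
\]
The index $0$ refers to the output, and sums over $j$ run over $1,2$. On system $j\in\{0,1,2\}$, all objects that depend on $N$ are taken at $N=N_j$; in particular $\tau_j=\tau_{N_j}$.

\begin{lemma}\label{lem:param}
We have $\sum_j\alpha_jf(\pm b_j)=f(\pm b_0)$. Moreover
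\[
\sum_j\alpha_j<1,\qquad\sum_j\alpha_jq(b_j)^2<q(b_0)^2,\qquad
\alpha_1<\kappa:=\alpha_1\frac{q(b_1)}{q(b_0)}=\lambda_1\frac{\nu_1^2}{\nu_0^2}<1,
\]
with gaps that are uniform over $\cK$.
\end{lemma}
\begin{proof}
The identities follow from $f(b)=b(N+1)$, $f(-b)=bN$ and $q(b)=b\nu^2$. The first two inequalities express the strict concavity in $N$ of
\[
\frac1b=\int_0^1(N+1)^sN^{1-s}ds\qquad\text{and}\qquad bN(N+1)=\int_0^1\Big(N+1-t-\frac{t(1-t)}{N+t}\Big)dt .
\]
We have $\alpha_1<\kappa$ because $b_1<b_0$. We have $\kappa<1$ because $\lambda_1N_1<N_0$ and $\lambda_1(N_1+1)<N_0+1$. Uniformity follows from compactness.
\end{proof}

For a state of finite energy, let
\[
\sD(\rho)=ng(N)-S(\rho)+b\,(\tr\rho\hat n-|m|^2-nN).
\]
This is the relative entropy to $\tau_N$ of $\rho$ displaced to mean zero. For a pair $\rho=(\rho_1,\rho_2)$ of finite energy and $0\le\varepsilon<1$, the \emph{regularized output} is
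\[
\rho_0=(\rho_1\boxplus_\lambda\rho_2)\boxplus_{1-\varepsilon}\tau_0 .
\]
Input $j$ enters it with weight $\mu_j=(1-\varepsilon)\lambda_j$. The \emph{deficit} is
\begin{align}
F_\varepsilon(\rho)&=\sum_j\alpha_j\sD(\rho_j)-\sD(\rho_0)+\varepsilon b_0\sum_j\lambda_j|m_j|^2\label{eq:F1}\\
&=S(\rho_0)-ng(N_0)-\sum_j\alpha_j\big(S(\rho_j)-ng(N_j)\big)+\varepsilon b_0\sum_j\lambda_j(\tr\rho_j\hat n-nN_j).\label{eq:F2}
\end{align}
The two expressions agree because the centered energies $\tr\rho\hat n-|m|^2$ add with the beamsplitter weights. By \eqref{eq:F1} and data processing, $F_\varepsilon\ge F_0$. By \eqref{eq:F2}, $F_\varepsilon(\rho)\to F_0(\rho)$ as $\varepsilon\to0$. Both $F_0$ and $\dist$ are invariant under a common Gaussian unitary and separate displacements.

Finally, $\Phi_j$ denotes the channel from input $j$ to the regularized output, with the other input held fixed, and $T_j$ denotes its adjoint. Weighted norms on system $j$ refer to $\rho_j$ and $b_j$. The \emph{test space} $\cZ$ consists of the operators $Z=Z'-\tr(\rho_0Z')\Pi_0$, where $Z'$ is a finite matrix and $\Pi_0$ projects onto the support of $\rho_0$. Each $Z\in\cZ$ involves finitely many frequencies, and $\cZ$ is invariant under multiplication by functions of $x$.

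\section{Thermal relaxation}
The channels $P_t\rho=\rho\boxplus_{e^{-t}}\tau_N$ form a semigroup that fixes $\tau_N$. Explicitly,
\begin{align}
P_t\rho=\tr_2\,U_\theta(\rho\otimes\tau_N)U_\theta^\dagger,\qquad U_\theta=e^{\theta G},\qquad G=\sum_i(a_i^\dagger\otimes a_i-a_i\otimes a_i^\dagger),\label{eq:dilation}
\end{align}
where $\cos^2\theta=e^{-t}$ and $0\le\theta\le\pi/2$. Note that $\theta^2\le t$. With $P_\infty\rho=\tau_N$, the orbit $t\mapsto P_t\rho$ is continuous on $[0,\infty]$.

\subsection{Compatibility with the beamsplitter}
A comparison of characteristic functions shows that the regularized output of $(P_t\rho_1,P_t\rho_2)$ is $P_t\rho_0$. There is an infinitesimal counterpart. For a state of finite energy, define the trace-class operators
\[
d_i=(N+1)(a_i-m_i)\rho-N\rho(a_i-m_i)=(a_i-m_i)\rho+N[a_i,\rho].
\]
They vanish for $\rho=\tau_N$.

\begin{lemma}\label{lem:intertwine}
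We have $d_i(\rho_0)=\sum_j\sqrt{\mu_j}\,\Phi_j(d_i(\rho_j))$ and $d_i(P_t\rho)=e^{-t/2}P_t(d_i(\rho))$.
\end{lemma}
\begin{proof}
Consider a product state $\omega$ of several inputs with weights $\mu_l$, means $m_l$ and reference photon numbers $N_l$. Let $\Phi$ be the channel onto the modes $a_{0,i}=\sum_l\sqrt{\mu_l}\,a_{l,i}$. Then $\sum_l\sqrt{\mu_l}\,\Phi((a_{l,i}-m_{l,i})\omega)=(a_{0,i}-m_{0,i})\Phi(\omega)$. The operator $a_{l,i}-\sqrt{\mu_l}\,a_{0,i}$ acts on the discarded modes, so $\Phi([a_{l,i},\omega])=\sqrt{\mu_l}\,[a_{0,i},\Phi(\omega)]$. Multiply the latter identity by $\sqrt{\mu_l}N_l$, sum over $l$, and add the former. In both cases of the lemma, $\sum_l\mu_lN_l$ is the reference photon number of the output, and the thermal port contributes nothing.
\end{proof}

\subsection{Fisher information and the de Bruijn identity}
For $\rho$ of finite energy we define the \emph{Fisher information}
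\begin{align}
I(\rho)=\sup_{Z_1,\dots,Z_n\text{ bounded}}\ \sum_i\Big(2\re\tr(Z_i^\dagger d_i)-\tfrac1b\wn{Z_i}W^2\Big).\label{eq:I}
\end{align}
Suppose that $I(\rho)<\infty$. Then $a_i$ has no matrix elements between the support and the kernel of $\rho$, since the corresponding entries of $Z_i$ cost nothing in \eqref{eq:I}. The \emph{score} $\xi=(\xi_1,\dots,\xi_n)$, with entries $(\xi_i)_{kl}=(x+b)(a_i-m_i)_{kl}$, satisfies
\begin{align}
b\tr(Z^\dagger d_i)=\wip Z{\xi_i}W,\qquad bI(\rho)=\wn\xi W^2,\qquad\sum_kp_k(\xi_i)_{kk}=0 .\label{eq:score}
\end{align}

\begin{lemma}[de Bruijn identity]\label{lem:debruijn}
If $\rho$ has finite energy, then $I(P_t\rho)<\infty$ for all $t>0$, and
\[
\lim_{t\downarrow0}\ \big(\sD(\rho)-\sD(P_t\rho)\big)/t=I(\rho)\in[0,\infty].
\]
\end{lemma}
The formula is standard for smooth states. The Appendix proves it in the stated generality.

Write $\iota_\rho X=\rho^{1/4}X\rho^{1/4}$, so that $\|\iota_\rho X\|_2=\wn Xq$. The next lemma connects the score with the Fock space.

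\begin{lemma}\label{lem:v}
Let $I(\rho)<\infty$, and let $v_i$ be the component of $A_i\sqrt\rho$ orthogonal to $\sqrt\rho$. Then
\[
\wn\xi E\asymp\|v\|_2\le R(\rho),\qquad\Big\|v-\frac{\iota_\rho\xi}{2b\nu}\Big\|_2\le C\wn{y\xi}E .
\]
If $I(\rho)=0$ and $m=0$, then $\rho=\tau_N$.
\end{lemma}
\begin{proof}
We have $v_i=A_i\sqrt\rho-(\sqrt{N+1}-\sqrt N)m_i\sqrt\rho$, and therefore
\[
(v_i)_{kl}=(a_i-m_i)_{kl}\big(\sqrt{(N+1)p_l}-\sqrt{Np_k}\big)=\frac{\nu\sqrt{\Lambda(p_k,p_l)\,q(x)}}{2\,q((x+b)/2)}\,(\xi_i)_{kl}.
\]
The first claim follows from $q(x)/q((x+b)/2)^2\asymp E$. The entries of $\iota_\rho\xi_i/(2b\nu)$ are obtained by replacing $q((x+b)/2)$ with $q(b)=b\nu^2$. After removing the factor $\sqrt\Lambda$, both multipliers are smooth and $O(\sqrt E)$, and they agree at $x=b$. By \eqref{eq:sizes} they differ by $O(|y|\sqrt E)$. Finally, $\xi=0$ and $m=0$ give $A_i\sqrt\rho=\tilde A_i\sqrt\rho=0$ for all $i$, so $\sqrt\rho=\Omega$.
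\end{proof}

\subsection{Compatibility with the Gaussian directions}
Let $\cT$ be the real vector space of pairs $(t_1+t_1^\dagger,\,t_2+t_2^\dagger)$, where
\begin{align}
t_j=\Big(\sum_iz_{j,i}A_i^\dagger+\frac12\sum_{i,k}M_{ik}A_i^\dagger A_k^\dagger\Big)\Omega_j .\label{eq:tangent}
\end{align}
Here $z_1,z_2\in\mathbb C^n$, and the complex symmetric matrix $M$ is the same for both $j$. Since
\[
[a_i^\dagger,\Omega]=(\sqrt{N+1}-\sqrt N)A_i^\dagger\Omega,\qquad[a_i^\dagger a_k^\dagger,\Omega]=A_i^\dagger A_k^\dagger\Omega,
\]
every element of $\cT$ is the derivative of $(\sqrt{\gamma_1},\sqrt{\gamma_2})$ along a curve in $\cG$ through $(\tau_1,\tau_2)$.

\begin{lemma}\label{lem:orbit}
If $\delta=\dist(\omega_1,\omega_2)<1$, then the infimum defining $\dist$ is attained. If it is attained at $(\tau_1,\tau_2)$, then for every $s\in[0,\infty]$ the orthogonal projection of $(\sqrt{P_s\omega_j}-\Omega_j)_{j=1,2}$ onto $\cT$ has norm $O(\delta^{3/2})$.
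\end{lemma}
\begin{proof}
Suppose the mean or covariance of $\gamma_j$ diverges along a sequence. Then the distributions of suitable normalized quadratures in $\gamma_j$ escape every bounded interval. The quadrature distributions of $\omega_j$ are uniformly tight, so $H(\omega_j,\gamma_j)^2\to2$. A minimizing sequence thus has bounded moments and a limit point in $\cG$.

Now let $(\tau_1,\tau_2)$ be optimal and $\delta>0$. Then $(\sqrt{\omega_j}-\Omega_j)_j\perp\cT$. It suffices to test against a unit vector $(u_1,u_2)\in\cT$ that is homogeneous of degree $r\in\{1,2\}$. We have
\[
\{a_i^\dagger,\Omega\}=(\sqrt{N+1}+\sqrt N)A_i^\dagger\Omega,\qquad\{a_i^\dagger a_k^\dagger,\Omega\}=(2N+1)A_i^\dagger A_k^\dagger\Omega .
\]
Hence $u_j=\{Q_j,\Omega_j\}$, where $Q_j$ is a form of degree $r$ in the $a_i^\dagger$ plus its adjoint, with coefficients of Euclidean norm $O(1)$. For $r=2$, left multiplication by $Q_j$ consists of terms $A^\dagger A^\dagger$, $A^\dagger\tilde A$, $\tilde A\tilde A$ and their adjoints. For either $r$ it therefore has norm $O(1)$ on vectors with at most two quanta, and $\|Q_j^2\Omega_j\|_2=O(1)$.

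Put $X_j=Q_j\mathbf 1(|Q_j|\le\delta^{-1/2})$, so that $\|(Q_j-X_j)\Omega_j\|_2=O(\delta^{1/2})$. By \eqref{eq:dilation}, the map $X\Omega_j\mapsto P_s^*(X)\Omega_j$ extends to a contraction that sends $Q_j\Omega_j$ to $e^{-rs/2}Q_j\Omega_j$. For any state $\omega$ with $H(\omega,\tau_j)\le\delta$ and any bounded Hermitian $X$,
\[
\tr(\omega-\tau_j)X=\langle\sqrt\omega-\Omega_j,\{X,\Omega_j\}\rangle+O(\delta^2\|X\|).
\]
Apply this to both sides of $\tr(P_s\omega_j-\tau_j)X_j=\tr(\omega_j-\tau_j)P_s^*(X_j)$ and sum over $j$:
\[
\sum_j\langle\sqrt{P_s\omega_j}-\Omega_j,u_j\rangle=e^{-rs/2}\sum_j\langle\sqrt{\omega_j}-\Omega_j,u_j\rangle+O(\delta^{3/2})=O(\delta^{3/2}).\qedhere
\]
\end{proof}

\section{Penalized minimizers}
\subsection{A regularized Bures distance}
For states $\rho,\omega$ let $\bar\rho=(\rho+\omega)/2$, and let
\[
B(\rho,\omega)=2-2\|\sqrt{\bar\rho}\sqrt\omega\|_1
\]
be the squared Bures distance between $\bar\rho$ and $\omega$. By the standard properties of the fidelity, $B$ is continuous, is convex in $\rho$, and does not increase under channels. It is unchanged when the same state is appended to both arguments.

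\begin{lemma}\label{lem:B}
\begin{enumerate}[(i)]
\item $H(\rho,\omega)^2/32\le B(\rho,\omega)\le H(\rho,\omega)^2/2$.
\item For all $\rho,\omega$ there is a bounded operator $Y\ge0$ with the following property. For every state $\tau$ of an ancilla, which may be trivial, and every joint state $\rho'$,
\[
B(\rho',\omega\otimes\tau)\le B(\rho,\omega)-\tfrac12\tr\big[(\rho'-\rho\otimes\tau)(Y\otimes1)\big]+H(\rho',\rho\otimes\tau)^2 .
\]
\item If $\rho$ has finite energy, then $B(\rho,\tau_N)-B(P_t\rho,\tau_N)\le8tR(\rho)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The squared Bures distance lies between $H^2/2$ and $H^2$, so the upper bound follows from convexity. The Bures distance is also the supremum of the classical Hellinger distances over all measurements \cite{FC}. The lower bound thus follows from $|\sqrt{(p+p')/2}-\sqrt{p'}|\ge|\sqrt p-\sqrt{p'}|/4$.

(ii) Put $\phi=\sqrt{\bar\rho}$. Since $\omega\le2\bar\rho$, we have $(\phi\omega\phi)^{1/2}\le\sqrt2\,\phi^2$. Hence $(\phi\omega\phi)^{1/2}=\phi Y\phi$ for an operator $0\le Y\le\sqrt2$ on the support of $\bar\rho$. Squaring gives $Y\bar\rho Y=\omega$. Thus $Y\phi$ purifies $\omega$, and $\langle\phi,Y\phi\rangle=\|\phi\sqrt\omega\|_1$. With $\phi'=\sqrt{(\rho'+\omega)/2}$ we obtain
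\[
2\|\phi'\sqrt\omega\|_1\ge2\re\langle\phi',Y\phi\rangle=2\langle\phi,Y\phi\rangle+\tfrac12\tr(\rho'-\rho)Y-\langle\phi'-\phi,Y(\phi'-\phi)\rangle .
\]
By joint convexity, $\|\phi'-\phi\|_2^2\le H(\rho',\rho)^2/2$. This proves the claim without an ancilla. With an ancilla, use $\phi\otimes\sqrt\tau$ and $Y\otimes1$.

(iii) Let $\rho'=U_\theta(\rho\otimes\tau_N)U_\theta^\dagger$. Then $B(\rho',\tau_N\otimes\tau_N)=B(\rho,\tau_N)$. Apply (ii) to the pair $(P_t\rho,\tau_N)$. The linear term vanishes because $\tr_2\rho'=P_t\rho$. The triangle inequality and data processing give
\[
H(\rho',P_t\rho\otimes\tau_N)\le2H(\rho',\rho\otimes\tau_N)\le2\theta\,\|[G,\sqrt\rho\otimes\Omega]\|_2 .
\]
The commutator equals $-\sum_i(A_i\sqrt\rho\otimes A_i^\dagger\Omega+\tilde A_i\sqrt\rho\otimes\tilde A_i^\dagger\Omega)$, which has squared norm $2R(\rho)^2$.
\end{proof}

\subsection{Optimality conditions}
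For $\eta\ge0$, we say that a pair satisfies condition $(\mathrm C_\eta)$ if
\[
\wn{T_jZ}{(\alpha_j+\eta/\sigma)^{-1}}^2\le\wn Z1^2\qquad\text{for all }Z\in\cZ\text{ and }j=1,2 .
\]
Since $\sigma\ge1$ and $(\alpha+\eta/\sigma)^{-1}\ge\alpha^{-1}-\eta/(\alpha^2\sigma)$, this condition implies
\begin{align}
\wn{T_jZ}1^2\le(\alpha_j+\eta)\wn Z1^2,\qquad
\wn{T_jZ}1^2\le\alpha_j\wn Z1^2+\frac\eta{\alpha_j}\wn{T_jZ}{1/\sigma}^2 .\label{eq:contr}
\end{align}

\begin{lemma}\label{lem:opt}
Let $0<\varepsilon<1$ and $\eta\ge0$, and fix states $\omega_1,\omega_2$. For pairs $\rho$ of finite energy and $s\in[0,\infty]$, set
\begin{align}
J(\rho,s)=F_\varepsilon(\rho)+\eta\sum_j\big[64\,B(\rho_j,P_s\omega_j)-B(\rho_j,\tau_j)\big].\label{eq:J}
\end{align}
Then $J$ attains its minimum on every nonempty relatively closed subset of its domain, where states carry the trace norm. At every local minimizer, condition $(\mathrm C_{64\eta})$ holds and
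\begin{align}
\sum_j\alpha_jI(\rho_j)+\varepsilon b_0\sum_j\lambda_j|m_j|^2\le I(\rho_0)+8\eta\sum_jR(\rho_j)^2<\infty .\label{eq:stat}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:F2} and the logarithmic growth of $g$, the sublevel sets of $J$ have bounded energy. On sets of bounded energy, the energy term is lower semicontinuous and all other terms are continuous. This gives existence.

For \eqref{eq:stat}, compare $(\rho,s)$ with $((P_t\rho_1,P_t\rho_2),s+t)$. The first penalty does not increase, and the second increases by at most $8\eta t\sum_jR(\rho_j)^2$. In \eqref{eq:F1}, the output becomes $P_t\rho_0$ and $|m_j|^2$ is multiplied by $e^{-t}$. Now apply Lemma~\ref{lem:debruijn}, which also gives $I(\rho_0)<\infty$ because $\varepsilon>0$.

For the second variation, replace $\rho_j$ by $\rho_j\pm u\Delta$, where $\Delta$ is a traceless Hermitian finite matrix and $u\to0$. With $\Lambda=\Lambda(p_k,p_l)$, finite-dimensional perturbation theory gives
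\begin{align*}
2S(\rho_j)-\sum_\pm S(\rho_j\pm u\Delta)&=u^2\sum_{k,l}\frac{|\Delta_{kl}|^2}\Lambda+o(u^2),\\
\sum_\pm H(\rho_j\pm u\Delta,\rho_j)^2&=2u^2\sum_{k,l}\frac{|\Delta_{kl}|^2}{(\sqrt{p_k}+\sqrt{p_l})^2}+o(u^2)\le u^2\sum_{k,l}\frac{|\Delta_{kl}|^2}{\Lambda\sigma}+o(u^2).
\end{align*}
Let $Z\in\cZ$ be Hermitian. The Gibbs variational principle with the test operators $\pm uZ$ gives
\[
2S(\rho_0)-\sum_\pm S(\rho_0\pm u\Phi_j\Delta)=\sum_\pm S(\rho_0\pm u\Phi_j\Delta\,\|\,\rho_0)\ge u^2\big(2\tr(\Delta\,T_jZ)-\wn Z1^2\big)+o(u^2).
\]
The energy is linear and $-B(\cdot,\tau_j)$ is concave. Minimality and Lemma~\ref{lem:B}(ii) therefore yield
\[
2\tr(\Delta\,T_jZ)-\sum_{k,l}\frac{\alpha_j+64\eta/\sigma}{\Lambda}\,|\Delta_{kl}|^2\le\wn Z1^2 .
\]
The maximizer of the left side has entries $\Lambda(T_jZ)_{kl}/(\alpha_j+64\eta/\sigma)$. It is traceless because $\tr\rho_jT_jZ=0$. It is thus a limit of traceless finite matrices in the norm $(\sum|\Delta_{kl}|^2/\Lambda)^{1/2}$, for which the trace is continuous. This proves $(\mathrm C_{64\eta})$ for Hermitian $Z$. The weights are even in $x$, so the general case follows by taking Hermitian and anti-Hermitian parts.
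\end{proof}

\section{Fisher information inequalities for the beamsplitter}
\subsection{Interpolation with a remainder}
\begin{theorem}\label{thm:interp}
There are $\eta_0,c_1,C>0$ such that the following holds. If a pair satisfies $(\mathrm C_\eta)$ with $\eta\le\eta_0$, then for all $Z\in\cZ$,
\begin{align}
&\sum_j\wn{T_jZ}\sigma^2\le\wn Z\sigma^2,\qquad\sum_j\wn{T_jZ}E^2\le\wn ZE^2,\label{eq:basic}\\
&\sum_j\wn{T_jZ}W^2+c_1\Big(\wn{yZ}E^2+\sum_j\wn{y\,T_jZ}E^2\Big)\le\wn ZW^2+C\eta\wn ZE^2 .\label{eq:rem}
\end{align}
\end{theorem}
\begin{proof}
Write $w\prec w'$ if $\sum_j\wn{T_jZ}w^2\le\wn Z{w'}^2$ for all $Z\in\cZ$. This relation is preserved by positive linear combinations. It is preserved by pointwise limits, by Fatou's lemma and because $Z$ has finitely many frequencies. It is also preserved by parallel sums $(w_1^{-1}+w_2^{-1})^{-1}$. Indeed,
\[
(w_1^{-1}+w_2^{-1})^{-1}|z|^2=\min_{z_1+z_2=z}\big(w_1|z_1|^2+w_2|z_2|^2\big),
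\]
and the optimal splitting of $Z$ lies in $\cZ$ and is mapped by $T_j$ to a splitting of $T_jZ$.

Consider the inner product $\tr(\omega X^\dagger X')$, where $\omega=\rho_1\otimes\rho_2\otimes\tau_0$. In it, $T_1Z$ and $T_2Z$ are the projections of $Z$ onto two orthogonal subspaces, namely the centered operators on either input. Hence $f(x)\prec f(x)$. Taking adjoints gives $f(-x)\prec f(-x)$. It follows that $\sigma\prec\sigma$, and also that $q(x)^2\prec q(x)^2$, since
\[
q(x)^2=\int_0^1\Big(\frac t{f(x)}+\frac{1-t}{f(-x)}\Big)^{-1}dt .
\]
By Lemma~\ref{lem:param} and \eqref{eq:contr}, for small $\eta_0$ there is $\gamma<1$ with $1\prec\gamma$ and $q(b)^2\prec\gamma q(b)^2$. Since $1/\Lambda(p,p')=\int_0^1(tp+(1-t)p')^{-1}dt$, formula \eqref{eq:E} builds $E$ from $1$, $q(x)^2$ and $q(b)^2$ by the operations above. Thus $E\prec E'$, where
\[
\frac1{E'}=\frac{\beta_0}\gamma+\int\frac{d\mathfrak m(r)}{\Lambda(p,\gamma p')},\qquad p=q(x)^2+r,\quad p'=q(b_0)^2+r .
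\]
The ratio $\Lambda(p,\gamma p')/\Lambda(p,p')$ is the average of $\gamma^s$ over $s\in[0,1]$ with density proportional to $(p'/p)^s$. It is therefore increasing in $p/p'$, and $p/p'\le q(b_0)^{-2}$. Consequently there is $\gamma'<1$, uniform over $\cK$, with
\begin{align}
E\prec\gamma'E .\label{eq:strict}
\end{align}
This proves \eqref{eq:basic}.

Let $w_\pm=f(\pm x)+f(\mp b)$. Combine Lemma~\ref{lem:param}, the second bound in \eqref{eq:contr}, the relation $1/\sigma\asymp E$, and \eqref{eq:strict}. This gives
\begin{align}
w_\pm\prec w_\pm+C\eta E .\label{eq:wpm}
\end{align}
Using $\sigma(x)+\sigma(b)+E=(x^2-b^2)/(4\sigma(x)-4\sigma(b))$, one checks that for $z,v\in\mathbb C$,
\begin{align}
\tfrac14w_+|z-v|^2+\tfrac14w_-|z+v|^2+\tfrac12E|v|^2=W|z|^2+\tfrac12\big(\sigma(x)+\sigma(b)+E\big)|v-yz|^2 .\label{eq:square}
\end{align}
Apply \eqref{eq:square} entrywise to $(Z,yZ)$ on the output and to $(T_jZ,T_j(yZ))$ on the inputs. Compare the left sides by \eqref{eq:strict} and \eqref{eq:wpm}. Since $|y|\le1$, we get
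\[
\sum_j\Big(\wn{T_jZ}W^2+\tfrac12\wn{T_j(yZ)-y\,T_jZ}E^2\Big)+\tfrac{1-\gamma'}2\wn{yZ}E^2\le\wn ZW^2+C\eta\wn ZE^2 .
\]
Together with $\sum_j\wn{T_j(yZ)}E^2\le\wn{yZ}E^2$, this implies \eqref{eq:rem}.
\end{proof}

To apply the theorem, suppose that all three Fisher informations are finite. From here on, $\xi_j$ denotes the score ($n$-tuple) of $\rho_j$. Put $\hat\xi_j=\sqrt{\mu_j}\,(b_0/b_j)\,\xi_j$ for $j=1,2$. Lemma~\ref{lem:intertwine} and \eqref{eq:score} give
\begin{align}
\wip Z{\xi_0}W=\sum_j\wip{T_jZ}{\hat\xi_j}W\qquad(Z\in\cZ^n).\label{eq:pair}
\end{align}
Expanding the squares, we obtain
\begin{align}
\sum_j\wn{\hat\xi_j-T_jZ}W^2+\wn ZW^2-\sum_j\wn{T_jZ}W^2
=b_0\Big((1-\varepsilon)\sum_j\alpha_jI(\rho_j)-I(\rho_0)\Big)+\wn{Z-\xi_0}W^2 .\label{eq:expand}
\end{align}
By the last identity in \eqref{eq:score}, we can make $\wn{Z-\xi_0}W$ arbitrarily small.

\begin{corollary}\label{cor:local}
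For $0<\varepsilon<1$, the only local minimizer of $F_\varepsilon$ among pairs of finite energy is $(\tau_1,\tau_2)$. In particular, $F_\varepsilon\ge0$ and $F_0\ge0$.
\end{corollary}
\begin{proof}
Use Lemma~\ref{lem:opt} with $\eta=0$. By \eqref{eq:rem} and \eqref{eq:expand}, $I(\rho_0)\le(1-\varepsilon)\sum_j\alpha_jI(\rho_j)$. Then \eqref{eq:stat} forces $I(\rho_j)=0$ and $m_j=0$, and Lemma~\ref{lem:v} gives $\rho_j=\tau_j$. A global minimizer exists, so $F_\varepsilon\ge F_\varepsilon(\tau_1,\tau_2)=0$. Finally let $\varepsilon\to0$.
\end{proof}
The inequality $F_0\ge0$ is the theorem of \cite{OAI} in linearized form.

\subsection{Operators that are transmitted efficiently}
For a finite matrix $X$ on the output, put
\[
\|X\|_*^2=\tfrac12\tr\rho_0\big(e^{-b_0/2}X^\dagger X+e^{b_0/2}XX^\dagger\big)=\wn X{q(x)\cosh((x-b_0)/2)}^2 .
\]
For thermal inputs and $\varepsilon=0$, creation operators satisfy $\wn{T_1X}q^2=\kappa\|X\|_*^2$. The next theorem shows that, near the thermal pair, nothing else comes close to this value.

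\begin{theorem}\label{thm:gap}
Suppose that a pair satisfies $(\mathrm C_\eta)$, and let $h^2=\sum_jH(\rho_j,\tau_j)^2\in(0,1)$. For every finite matrix $X$ with $\tr\rho_0X=0$ there is $z\in\mathbb C^n$ such that
\[
\sum_j\Big\|\iota_{\rho_j}T_jX-\sqrt{\mu_j}\,\nu_j\sum_kz_kA_k^\dagger\Omega_j\Big\|_2^2\le C\big(\kappa\|X\|_*^2-\wn{T_1X}q^2\big)+o(1)\|X\|_*^2 .
\]
Here $o(1)\to0$ as $h+\eta\to0$, uniformly in $n$, $\varepsilon$, $X$, the pair, and the triple in $\cK$.
\end{theorem}
\begin{proof}
Normalize $\|X\|_*=1$. For $L\ge1$, let $X_>=X\mathbf 1(|X|>L)$ and $X_<=X-X_>$. The singular value decomposition shows that $\|X_<\|_*^2+\|X_>\|_*^2=1$. Put $\vartheta(L)=L\tr\rho_0(|X_>|+|X_>^\dagger|)$. Then
\[
\int_1^\infty\vartheta(L)\,\frac{dL}L\le\tr\rho_0(X^\dagger X+XX^\dagger)\le C .
\]
We can thus choose $L\in[1,h^{-1/8}]$ with $\vartheta=\vartheta(L)=O(1/\log(1/h))=o(1)$.

\emph{The large part.} For a finite matrix $Y\ge0$, subtract its mean and use \eqref{eq:contr} together with $q\le1\le\sigma$. This gives
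\[
\wn{T_1Y}q^2\le(\tr\rho_0Y)^2+(\alpha_1+\eta)\tr\rho_0Y^2 .
\]
The block operator $\left(\begin{smallmatrix}|X_>^\dagger|&X_>\\X_>^\dagger&|X_>|\end{smallmatrix}\right)$ is positive and stays so under completely positive maps. In a positive block operator, the Schatten norm of the off-diagonal block is at most the geometric mean of those of the diagonal blocks. We apply this to the map $\iota_{\rho_1}T_1$ with the $2$-norm, and to $\rho_1^{1/2}T_1(\cdot)\rho_1^{1/2}$ with the $1$-norm. Using the arithmetic--geometric mean inequality, we find
\[
\wn{T_1X_>}q^2\le\alpha_1\|X_>\|_*^2+o(1),\qquad\|\rho_1^{1/2}(T_1X_>)\rho_1^{1/2}\|_1\le\vartheta/L .
\]
Since $\|T_1X_<\|\le L$, the second bound gives $|\wip{T_1X_<}{T_1X_>}q|\le\vartheta$. Therefore
\begin{align}
\wn{T_1X}q^2\le\wn{T_1X_<}q^2+\alpha_1\|X_>\|_*^2+o(1).\label{eq:split}
\end{align}
We also have $\wn{T_jX_>}q\le\|X_>\|_*$ for both $j$. This follows from $2\sqrt{p_kp_l}\le e^{-b_0/2}p_l+e^{b_0/2}p_k$ and the Schwarz inequality for $T_j$.

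\emph{The bounded part.} Let $T_j^\circ$ be the map $T_j$ of the pair $(\tau_1,\tau_2)$. Then $\|T_jX_<-T_j^\circ X_<\|\le2hL$. By \eqref{eq:ando} with $s=1/4$ and H\"older's inequality,
\begin{align}
\|\iota_{\rho_j}T_jX_<-\iota_{\tau_j}T_j^\circ X_<\|_2=O(Lh^{1/4})=o(1).\label{eq:robust}
\end{align}
Decompose $\zeta=\iota_{\tau_0}X_<$ as $\sum_{r,r'}\zeta_{rr'}$, where $\zeta_{rr'}$ has $r$ quanta of type $A$ and $r'$ quanta of type $\tilde A$. Identify the three Fock spaces through their number bases. We claim that
\begin{align}
\iota_{\tau_j}T_j^\circ X_<=\sum_{r,r'}\big(\sqrt{\mu_j}\,\nu_j/\nu_0\big)^{r+r'}\zeta_{rr'} ,\label{eq:second}
\end{align}
where $\sqrt{\mu_j}\,\nu_j/\nu_0<1$. For a displacement $D(u)=e^{u\cdot a^\dagger-\bar u\cdot a}$ we have
\[
\frac{\iota_{\tau_N}D(u)}{\tr\tau_ND(u)}=e^{\nu(u\cdot A^\dagger-\bar u\cdot\tilde A^\dagger)}\Omega,\qquad
\frac{T_j^\circ D(u)}{\tr\tau_0D(u)}=\frac{D(\sqrt{\mu_j}\,u)}{\tr\tau_jD(\sqrt{\mu_j}\,u)} .
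\]
This proves \eqref{eq:second} with $D(u)$ in place of $X_<$. It extends to all bounded operators, because the displacements span a weak$^*$ dense subspace.

Since $\|\rho_0-\tau_0\|_1=O(h)$ and $|\tr\rho_0X_<|=|\tr\rho_0X_>|\le\vartheta$, we have $\|\zeta_{00}\|_2=|\tr\tau_0X_<|=o(1)$. Replacing $\rho_0$ by $\tau_0$ changes $\|X_<\|_*^2$ by $O(L^2h)=o(1)$. With respect to $\tau_0$, the component $\zeta_{rr'}$ has frequency $(r-r')b_0$. Hence
\[
\|\zeta_{10}\|_2^2+\Gamma=1+o(1),\qquad\text{where}\quad\Gamma=\|X_>\|_*^2+\sum_{(r,r')\ne(1,0)}\cosh\Big(\frac{(r-r'-1)b_0}2\Big)\|\zeta_{rr'}\|_2^2 .
\]

\emph{Conclusion.} Let $\kappa'=\max\{\alpha_1,\kappa^2,\kappa/\cosh b_0\}$. By Lemma~\ref{lem:param}, $\kappa-\kappa'$ is bounded below by a positive constant. Since $\mu_1\nu_1^2/\nu_0^2\le\kappa$, equations \eqref{eq:split}--\eqref{eq:second} give
\[
\wn{T_1X}q^2\le\kappa\|\zeta_{10}\|_2^2+\kappa'\Gamma+o(1)=\kappa-(\kappa-\kappa')\Gamma+o(1).
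\]
Define $z$ by $\zeta_{10}=\nu_0\sum_kz_kA_k^\dagger\Omega_0$. By \eqref{eq:robust}, \eqref{eq:second} and the bound on $T_jX_>$, the left side in the theorem is at most $C\Gamma+o(1)$.
\end{proof}

\section{Entropy photon-number inequalities with a remainder}
We begin with pairs of finite energy that are close to $\cG$.

\begin{theorem}[Local stability]\label{thm:local}
There are $c_0,\delta_0>0$, depending only on $\cK$, such that $F_0(\omega)\ge c_0\dist(\omega)^2$ for all $n$ and all pairs $\omega$ of finite energy with $\dist(\omega)\le\delta_0$.
\end{theorem}
\begin{proof}
Suppose not. Since $F_0\ge0$, there is then a sequence of triples in $\cK$, mode numbers and pairs $\omega$ with $0<\delta=\dist(\omega)\to0$ and $F_0(\omega)=o(\delta^2)$. We suppress the sequence index, and $o(\cdot)$ refers to this sequence. By Lemma~\ref{lem:orbit} and invariance, we may assume that $(\tau_1,\tau_2)$ is a nearest point of $\cG$. Choose positive numbers $\eta\to0$, and then $\varepsilon\in(0,1/2)$, such that $F_\varepsilon(\omega)=o(\eta\delta^2)$.

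\emph{Step 1: Selection.} Let $(\rho,s)$ minimize \eqref{eq:J}, and put
\[
h^2=\sum_jH(\rho_j,\tau_j)^2,\qquad h'^2=\sum_jH(\rho_j,P_s\omega_j)^2,\qquad R^2=\sum_jR(\rho_j)^2 .
\]
We have $J(\rho,s)\le J(\omega,0)$ and $F_\varepsilon(\rho)\ge0$. Lemma~\ref{lem:B}(i) therefore gives $2h'^2+(1-o(1))\delta^2/32\le h^2/2$. Also $h\le h'+\delta$ by data processing. Eventually, then,
\begin{align}
h'\le h/2,\qquad\delta/5\le h\le2\delta .\label{eq:select}
\end{align}
In particular $h\to0$ and $R>0$. By Lemma~\ref{lem:orbit}, the projection of $(\sqrt{\rho_j}-\Omega_j)_j$ onto $\cT$ has norm at most $h/2+o(h)$. This vector has norm $h$. We obtain a contradiction by showing that it lies within $o(h)$ of $\cT$.

\emph{Step 2: The scores concentrate on one frequency.} By Lemma~\ref{lem:opt}, Theorems~\ref{thm:interp} and~\ref{thm:gap} apply to $\rho$ with $64\eta$ in place of $\eta$. Lemma~\ref{lem:v} gives $\wn{\hat\xi_j}E=O(R)$. Since $W\asymp\sqrt{\sigma E}$, equations \eqref{eq:pair} and \eqref{eq:basic} give $|\wip Z{\xi_0}W|\le CR\wn Z\sigma$ for all $Z\in\cZ^n$. The score is centered and $W^2/\sigma\asymp E$, so by duality $\wn{\xi_0}E=O(R)$.

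Choose $Z\in\cZ^n$ with $\wn{Z-\xi_0}W^2\le\eta R^2$. Then $\wn ZE=O(R)$. Combining \eqref{eq:stat}, \eqref{eq:rem} and \eqref{eq:expand}, we get
\[
\sum_j\wn{\hat\xi_j-T_jZ}W^2+\wn{yZ}E^2+\sum_j\wn{y\,T_jZ}E^2=O(\eta R^2).
\]
Let $X=(X_1,\dots,X_n)$ keep only the entries of $Z$ with $|x-b_0|\le\eta^{1/4}$, and put $V_j=T_jX$. Eventually each $X_i$ is a finite matrix with zero diagonal. By \eqref{eq:sizes}, $\wn{Z-X}E=O(\eta^{1/4}R)$. On the frequencies of $X$, all our weights are comparable to $1$. With \eqref{eq:basic}, it follows that
\begin{align}
\wn X\sigma+\wn{V_j}\sigma&=O(R),\label{eq:big}\\
\wn{\xi_0-X}E+\wn{\hat\xi_j-V_j}E+\wn{yV_j}E+\wn{y\hat\xi_j}E&=o(R).\label{eq:small}
\end{align}
For $w=W(\cdot,b_j)$ or $w=q$ we have $|w(x)-w(b_j)|\le C|y|$. By the Cauchy--Schwarz inequality,
\begin{align}
\big|\wn{V_j}w^2-w(b_j)\wn{V_j}1^2\big|\le C\wn{yV_j}E\wn{V_j}\sigma=o(R^2).\label{eq:freeze}
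\end{align}

\emph{Step 3: The score is transmitted efficiently.} Insert $X$ into \eqref{eq:pair}. By \eqref{eq:big}, \eqref{eq:small} and $W\asymp\sqrt{\sigma E}$, we get $\wn XW^2=\sum_j\wn{V_j}W^2+o(R^2)$. By \eqref{eq:freeze}, this reads
\[
\sigma(b_0)\wn X1^2=\sum_j\sigma(b_j)\wn{V_j}1^2+o(R^2).
\]
On the other hand, $\wn{V_j}1^2\le\alpha_j\wn X1^2+o(R^2)$ by \eqref{eq:contr}, and $\sum_j\alpha_j\sigma(b_j)=\sigma(b_0)$ by Lemma~\ref{lem:param}. Both upper bounds must therefore be equalities up to $o(R^2)$. Using \eqref{eq:freeze} again, we conclude that
\[
\wn{V_1}q^2=\alpha_1q(b_1)\wn X1^2+o(R^2)=\kappa\|X\|_*^2+o(R^2).
\]

\emph{Step 4: The minimizer is tangent to $\cG$.} Apply Theorem~\ref{thm:gap} to each $X_i$ and sum over $i$. We obtain a matrix $M$, the same for both inputs, with
\[
\sum_{j,i}\Big\|\iota_{\rho_j}V_{j,i}-2b_0\sqrt{\mu_j}\,\nu_j\sum_kM_{ik}A_k^\dagger\Omega_j\Big\|_2^2=o(R^2).
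\]
Since $q=O(E)$, \eqref{eq:small} allows us to replace $V_j$ by $\hat\xi_j=\sqrt{\mu_j}(b_0/b_j)\xi_j$. Put $z_{j,i}=\langle\sqrt{\rho_j},A_i\sqrt{\rho_j}\rangle$, so that $|z_j|\le R$. Lemma~\ref{lem:v} and \eqref{eq:small} now give
\[
\sum_{j,i}\Big\|A_i\sqrt{\rho_j}-z_{j,i}\Omega_j-\sum_kM_{ik}A_k^\dagger\Omega_j\Big\|_2^2=o(R^2).
\]
Here we also replaced $z_{j,i}\sqrt{\rho_j}$ by $z_{j,i}\Omega_j$, which changes the norm by $O(Rh)$. The matrix $\langle A_k^\dagger\Omega_j,A_i\sqrt{\rho_j}\rangle$ is symmetric in $i$ and $k$, so the estimate remains true when $M$ is symmetrized.

Define $t_j$ by \eqref{eq:tangent}, and let $\chi_j=\sqrt{\rho_j}-t_j-t_j^\dagger$. Since $A_it_j^\dagger=0$, the last display says that $\sum_i\|A_i\chi_j\|_2^2=o(R^2)$. As $\chi_j$ is Hermitian, the same holds for $\tilde A_i$. The number operator is at least $1$ on the complement of the vacuum, and $\langle\Omega_j,\chi_j\rangle=1-H(\rho_j,\tau_j)^2/2$. Thus, in Hilbert--Schmidt norm,
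\[
\sqrt{\rho_j}-\Omega_j=t_j+t_j^\dagger+O(h^2)+o(R).
\]
The vector $t_j$ has at most two quanta and is orthogonal to $t_j^\dagger$. Hence $R\le\sqrt2\sum_j\|t_j\|_2+o(R)\le Ch+o(R)$, which gives $R=O(h)$. So $(\sqrt{\rho_j}-\Omega_j)_j$ lies within $o(h)$ of $\cT$, contradicting Step~1.
\end{proof}

We can now drop the assumptions on the distance and on the energy. In the next theorem, $N_1$ and $N_2$ need not be related to the entropies of the inputs.

\begin{theorem}[Linear form]\label{thm:linear}
For every compact $\cK\subset\cP$ there is $c>0$ such that, for all $(\lambda,N_1,N_2)\in\cK$, all $n$ and all $n$-mode states $\rho_1,\rho_2$,
\begin{align}
S(\rho_1\boxplus_\lambda\rho_2)-ng(N_0)\ge\sum_j\alpha_j\big(S(\rho_j)-ng(N_j)\big)+c\,\dist(\rho_1,\rho_2)^2 .\label{eq:linear}
\end{align}
Infinite entropies are allowed.
\end{theorem}
\begin{proof}
First consider pairs of finite energy. We claim that $F_0\ge c_0\delta_0^2$ on the closed set $\{\dist\ge\delta_0\}$. Otherwise, for small $\varepsilon>0$, the minimum of $F_\varepsilon$ on this set is less than $c_0\delta_0^2$. This minimum is attained by Lemma~\ref{lem:opt}. Where $\dist=\delta_0$, Theorem~\ref{thm:local} gives $F_\varepsilon\ge F_0\ge c_0\delta_0^2$. The minimizer therefore has $\dist>\delta_0$ and is a local minimizer of $F_\varepsilon$, contrary to Corollary~\ref{cor:local}. Since $\dist^2\le4$, inequality \eqref{eq:linear} follows with $c=c_0\min\{1,\delta_0^2/4\}$.

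For general states, we tap off a fraction $1-t$ of each mode and measure it by heterodyne detection. This measurement has the Kraus operators
\[
K_z=e^{-|z|^2/2}\,t^{\hat n/2}e^{\sqrt{1-t}\,\bar z\cdot a},\qquad\int K_z^\dagger K_z\,dz=1,
\]
where $0<t<1$ and $dz$ is Lebesgue measure on $\mathbb C^n$ divided by $\pi^n$. They are contractions, and $K_z\to e^{-|z|^2/2}$ strongly as $t\to1$. Moreover, $K_z$ equals $t^{\hat n/4}$ times a multiple of a Kraus operator with parameter $\sqrt t$. Hence the conditional states $\rho_j^z=K_z\rho_jK_z^\dagger/p_j(z)$, where $p_j(z)=\tr K_z\rho_jK_z^\dagger$, have finite energy.

Measuring both inputs in this way is the same as measuring both outputs of the beamsplitter, with rotated outcomes. Let $\omega=\rho_1\boxplus_\lambda\rho_2$, with outcome density $p$ and conditional states $\omega^z$. Then
\[
\iint p_1(z_1)p_2(z_2)\,S(\rho_1^{z_1}\boxplus_\lambda\rho_2^{z_2})\,dz_1dz_2\le\int p(z)S(\omega^z)\,dz\le S(\omega).
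\]
The first inequality is concavity, applied to the average over the outcome on the discarded port. The second is Lindblad's inequality \cite{Lindblad}: the operator $K_z\omega K_z^\dagger$ has the same nonzero spectrum as $\sqrt\omega K_z^\dagger K_z\sqrt\omega$, and the latter operators integrate to $\omega$.

Apply \eqref{eq:linear} inside the double integral and let $t\to1$. For each $z$ we have $p_j(z)\to e^{-|z|^2}$ and $\rho_j^z\to\rho_j$ in trace norm. The entropy is nonnegative and lower semicontinuous, and $\dist$ is continuous. Fatou's lemma gives \eqref{eq:linear} for $\rho_1,\rho_2$.
\end{proof}

\begin{theorem}[Entropy photon-number inequality with a remainder]\label{thm:main}
Let $0<\lambda<1$, let $\rho_1,\rho_2$ be arbitrary $n$-mode states, and put $N_j=N(\rho_j)\in[0,\infty]$.
\begin{enumerate}[(i)]
\item Inequality \eqref{eq:epni} holds.
\item If $N_1,N_2$ are finite, nonzero and distinct, then
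\[
S(\rho_1\boxplus_\lambda\rho_2)\ge ng\big(\lambda N_1+(1-\lambda)N_2\big)+c\,\dist(\rho_1,\rho_2)^2 .
\]
The constant $c>0$ depends only on $(\lambda,N_1,N_2)$ and can be chosen uniformly on compact subsets of $\cP$. In this range, \eqref{eq:epni} is an equality if and only if $(\rho_1,\rho_2)\in\cG(N_1,N_2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (ii), take $N_j=N(\rho_j)$ in \eqref{eq:linear}. Equality in \eqref{eq:epni} forces $\dist=0$, and then the pair lies in $\cG$ by Lemma~\ref{lem:orbit}. The converse follows from invariance.

For (i), if an input has infinite entropy, then so does the output, by \eqref{eq:linear}. Otherwise drop the remainder in \eqref{eq:linear} and let the reference photon numbers tend to $(N(\rho_1),N(\rho_2))$ within $\cP$. The sum over $j$ tends to zero because $0<\alpha_j<1$.
\end{proof}

When one input is thermal, the squeezing is fixed as well.

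\begin{corollary}[Thermal attenuators]\label{cor:att}
Let $\rho$ be an $n$-mode state with $N(\rho)=N_1$, and let $(\lambda,N_1,N_2)\in\cP$. With the constant $c$ of Theorem~\ref{thm:main},
\[
S(\rho\boxplus_\lambda\tau_{N_2})\ge ng\big(\lambda N_1+(1-\lambda)N_2\big)+\frac c2\,\inf_DH(\rho,D\tau_{N_1}D^\dagger)^2,
\]
where $D$ ranges over displacements.
\end{corollary}
\begin{proof}
Let $U$ be the Gaussian unitary of a symplectic matrix $\Sigma$. The operator $\sqrt{\tau_N}$ is a multiple of a thermal state. The overlap of two Gaussian Wigner functions therefore gives
\begin{align}
H(U\tau_NU^\dagger,\tau_N)^2=2-2\det\big((1+\Sigma\Sigma^T)/2\big)^{-1/2}\label{eq:overlap}
\end{align}
for every $N$, and displacing one of the two states only increases their distance. Consequently
\[
H(\rho,D_1\tau_1D_1^\dagger)\le H(\rho,D_1U\tau_1U^\dagger D_1^\dagger)+H(\tau_2,D_2U\tau_2U^\dagger D_2^\dagger).
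\]
Taking the infimum, we obtain
\begin{align}
\inf_DH(\rho,D\tau_1D^\dagger)^2\le2\dist(\rho,\tau_2)^2 ,\label{eq:onesided}
\end{align}
and Theorem~\ref{thm:main} applies.
\end{proof}

Finally, the exponent $2$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:att} is optimal for every $n$ and every triple in $\cP$. Let $\rho_1$ be $\tau_1$ with one mode squeezed by $\Sigma=\operatorname{diag}(e^u,e^{-u})$, and let $\rho_2=\tau_2$. By \eqref{eq:overlap} and \eqref{eq:onesided}, $\dist(\rho_1,\rho_2)^2\ge1-1/\cosh u$. Only one symplectic eigenvalue of the output differs from $2N_0+1$, and its square is
\[
(2N_0+1)^2+2\lambda_1\lambda_2(2N_1+1)(2N_2+1)(\cosh2u-1).
\]
As $u\to0$, the output entropy thus exceeds $ng(N_0)$ by $O(u^2)$, while the distance is of order at least $|u|$.

\appendix[Proof of the de Bruijn identity]
We prove Lemma~\ref{lem:debruijn}. By displacement covariance we may assume $m=0$. Write $\rho_t=P_t\rho$, and complete the eigenbasis of $\rho$ by a basis of its kernel. Eigenvectors with nonzero eigenvalue have finite energy. The numbers $c_{kl}=\sum_i|(a_i)_{kl}|^2$ are therefore defined whenever $p_k+p_l>0$, and the sums below run over such pairs. We have $\sum c_{kl}p_l=\tr\rho\hat n$ and $\sum c_{kl}p_k=\tr\rho\hat n+n$. Optimizing \eqref{eq:I} entrywise gives
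\begin{align}
I(\rho)=\sum_{k,l}c_{kl}\big((N+1)p_l-Np_k\big)\Big(\log\frac{p_l}{p_k}+b\Big)\in[0,\infty].\label{eq:Isum}
\end{align}

The vector $\Psi=\sqrt\rho\otimes\Omega$ lies in the domain of left multiplication by $G$. Hence
\[
U_\theta\Psi=\Psi+\theta G\Psi+r_\theta,\qquad r_\theta=\int_0^\theta(U_u-1)G\Psi\,du=o(\theta).
\]
The term of first order does not contribute to $\rho_t$, because $\tau_N$ has mean zero. Thus $\|\rho_t-\rho\|_1=o(\sqrt t)$. Let $\chi$ be a bounded real function and $Y=\chi(\rho)\otimes1$. Then $Y\Psi$ is also in the domain of $G$, so $\langle r_\theta,Y\Psi\rangle=-\frac{\theta^2}2\langle G\Psi,GY\Psi\rangle+o(\theta^2)$. It follows that
\begin{align*}
\tr\chi(\rho)(\rho_t-\rho)&=\theta^2\big(\langle G\Psi,YG\Psi\rangle-\re\langle G\Psi,GY\Psi\rangle\big)+o(\theta^2)\\
&=t\sum_{k,l}c_{kl}\big((N+1)p_l-Np_k\big)\big(\chi(p_k)-\chi(p_l)\big)+o(t).
\end{align*}

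For $s>0$ let $\varphi_s(p)=(p+s)\log(1+p/s)-p$. Since $0\le\varphi_s''\le1/s$, Klein's inequality gives
\[
0\le\tr\big[\varphi_s(\rho_t)-\varphi_s(\rho)-\varphi_s'(\rho)(\rho_t-\rho)\big]\le\|\rho_t-\rho\|_2^2/(2s)=o(t).
\]
By the semigroup property, the continuous function $t\mapsto-\tr\varphi_s(\rho_t)$ has at every $t$ the right derivative
\[
\sum_{k,l}c_{kl}\big((N+1)p_l-Np_k\big)\log\frac{p_l+s}{p_k+s},
\]
evaluated in the state $\rho_t$. This derivative is bounded in $t$, so the function is its integral.

Now let $s\downarrow0$. Then $\tr\varphi_s(\rho_t)+1+\log s\to-S(\rho_t)$. Each summand of the derivative keeps its sign and increases in modulus. A summand is negative only if $e^{-b}<p_l/p_k<1$, and then its modulus is at most $b\,c_{kl}p_k$. We may therefore pass to the limit by monotone and dominated convergence. Using \eqref{eq:Isum} and $\frac d{dt}\tr\rho_t\hat n=nN-\tr\rho_t\hat n$, we obtain
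\begin{align}
\sD(\rho)-\sD(\rho_t)=\int_0^tI(\rho_u)\,du .\label{eq:integral}
\end{align}

It remains to control the integrand. We have
\[
\tfrac1b\wn ZW^2=\int_0^1(N+1)^sN^{1-s}\tr(Z\rho^sZ^\dagger\rho^{1-s})\,ds .
\]
The Lieb--Uhlmann monotonicity theorem \cite{Uhlmann} states that, for a channel $\Phi$,
\[
\tr\big(\Phi^*(Z)\rho^s\Phi^*(Z)^\dagger\rho^{1-s}\big)\le\tr\big(Z\Phi(\rho)^sZ^\dagger\Phi(\rho)^{1-s}\big).
\]
Together with \eqref{eq:I} and Lemma~\ref{lem:intertwine}, it shows that $I(\rho_u)$ is nonincreasing in $u$. For fixed $Z_1,\dots,Z_n$, the expression in \eqref{eq:I} is continuous in $u$, by \eqref{eq:ando} and Lemma~\ref{lem:intertwine}. Hence $I(\rho_u)$ is also lower semicontinuous, and $I(\rho_u)\uparrow I(\rho)$ as $u\downarrow0$. Now \eqref{eq:integral} gives the claimed derivative, as well as $tI(\rho_t)\le\sD(\rho)<\infty$.\hfill$\square$

\begin{thebibliography}{99}
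\bibitem{Shannon} C. E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, 1948.
\bibitem{Stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inform. Control}, vol.~2, 1959.
\bibitem{Blachman} N. M. Blachman, ``The convolution inequality for entropy powers,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, 1965.
\bibitem{KS} R. K\"onig and G. Smith, ``The entropy power inequality for quantum systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014; arXiv:1205.3409.
\bibitem{DMG} G. De Palma, A. Mari and V. Giovannetti, ``A generalization of the entropy power inequality to bosonic quantum systems,'' \emph{Nature Photonics}, vol.~8, 2014.
\bibitem{DT} G. De Palma and D. Trevisan, ``The conditional entropy power inequality for bosonic quantum systems,'' \emph{Commun. Math. Phys.}, vol.~360, 2018.
\bibitem{GES} S. Guha, B. I. Erkmen and J. H. Shapiro, ``The entropy photon-number inequality and its consequences,'' arXiv:0710.5666.
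\bibitem{DTG} G. De Palma, D. Trevisan and V. Giovannetti, ``Gaussian states minimize the output entropy of one-mode quantum Gaussian channels,'' \emph{Phys. Rev. Lett.}, vol.~118, 160503, 2017.
\bibitem{OAI} OpenAI, ``The entropy photon-number inequality,'' preprint, September 24, 2026, github.com/openai/math.
\bibitem{EM} R. Eldan and D. Mikulincer, ``Stability of the Shannon--Stam inequality via the F\"ollmer process,'' \emph{Probab. Theory Related Fields}, vol.~177, 2020.
\bibitem{EGK} N. El Fartass, L. Gavalakis and I. Kontoyiannis, ``$L^1$ stability of the entropy power inequality in $\mathbb R^d$ without moment assumptions,'' arXiv:2611.27790.
\bibitem{Cuesta} J. Cuesta, ``A stable quantum Darmois--Skitovich theorem,'' arXiv:1902.05298.
\bibitem{BCWW} J. Bri\"et, D. Castro-Silva, M. Walter and F. Witteveen, ``Testing bosonic and fermionic Gaussian states with a constant number of copies,'' arXiv:2610.06794.
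\bibitem{GA} Y. Gao and G. Adesso, ``Entanglement cost and classical capacity of multimode Gaussian states and channels,'' arXiv:2611.22915.
\bibitem{CL} M. Cicalese and G. P. Leonardi, ``A selection principle for the sharp quantitative isoperimetric inequality,'' \emph{Arch. Ration. Mech. Anal.}, vol.~206, 2012.
\bibitem{BE} G. Bianchi and H. Egnell, ``A note on the Sobolev inequality,'' \emph{J. Funct. Anal.}, vol.~100, 1991.
\bibitem{DEFFL} J. Dolbeault, M. J. Esteban, A. Figalli, R. L. Frank and M. Loss, ``Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence,'' arXiv:2209.08651.
\bibitem{Winter} A. Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol.~347, 2016.
\bibitem{Ando} T. Ando, ``Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$,'' \emph{Math. Z.}, vol.~197, 1988.
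\bibitem{AW} H. Araki and E. J. Woods, ``Representations of the canonical commutation relations describing a nonrelativistic infinite free Bose gas,'' \emph{J. Math. Phys.}, vol.~4, 1963.
\bibitem{FC} C. A. Fuchs and C. M. Caves, ``Mathematical techniques for quantum communication theory,'' \emph{Open Syst. Inf. Dyn.}, vol.~3, 1995.
\bibitem{Lindblad} G. Lindblad, ``An entropy inequality for quantum measurements,'' \emph{Commun. Math. Phys.}, vol.~28, 1972.
\bibitem{Uhlmann} A. Uhlmann, ``Relative entropy and the Wigner--Yanase--Dyson--Lieb concavity in an interpolation theory,'' \emph{Commun. Math. Phys.}, vol.~54, 1977.
\end{thebibliography}
\end{document}
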